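# Infinite-Horizon Control Synthesis of Stochastic Systems under $\mathcal L^1$-Bounded Adapted Perturbations Reduces to a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustly complete abstraction either certifies a controller for one stochastic system or refutes all controllers for a more strongly perturbed one. It does not determine the optimal satisfaction probability of either system. We ask whether this probability can be computed when the perturbation is constrained only by a positive bound on its $\mathcal L^1$ norm at each step, and may otherwise depend on the past. We consider continuous nonlinear dynamics with possibly degenerate Gaussian noise and rectangular labels, stopped on leaving a compact box. For every $\omega$-regular specification, the optimal worst-case probability is within $\varepsilon$ of that of an explicit finite-horizon property. The horizon is polynomial in $1/\varepsilon$, the size and period of the specification automaton, and the ratio of the system's magnitude to the perturbation intensity. No stability or mixing assumption is made. For computable data, the optimal probability and $\varepsilon$-optimal finite-memory controllers are therefore computable. The same holds under noisy observation, provided that the measurements are also subject to such a perturbation. The conclusion fails for two smaller perturbation classes. With conditional $\mathcal L^1$ bounds the optimal probability is not computable, and with independent perturbations even the problem with a gap between two intensities is undecidable.

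## I. INTRODUCTION

Abstraction-based synthesis replaces a continuous-state system by a finite model and solves the control problem there. Soundness transfers a controller from the model to the system. Completeness concerns what may be concluded when the model has no controller.

For stochastic systems, Meng and Liu [1] address completeness by adding a perturbation $\vartheta\xi_t$ with $\mathbf E|\xi_t|\le1$. Given $\vartheta_1<\vartheta_2$, they seek an abstraction lying between the systems with these two intensities. Its positive and negative answers thus concern different systems, and nothing is said about how far apart the two optimal probabilities are.

This gap is tied to the dependence allowed in $\xi_t$. The perturbations in [1] are declared independent, whereas the abstraction relation is checked state by state, which amounts to bounding $|\xi_t|$ in conditional expectation. Both classes lie in the set of all adapted perturbations with $\mathbf E|\xi_t|\le1$. This paper asks: *can the optimal satisfaction probability against this whole $\mathcal L^1$ ball be computed, with no gap in the intensity?*

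The problem appears harder than the one in [1]. The perturbation can concentrate its budget on rare histories, so the uncertainty is not a product of state-wise sets. There is one constraint for every time instant, and the usual robust Bellman equation does not apply. We show that the answer is nevertheless positive.

### A. Related Work

Completeness via robustness was developed for non-stochastic systems in [3] and for stochastic verification in [2]. Interval abstractions give sound bounds for $\omega$-regular specifications [4]. Gracia and Lahijanian [5] prove that suitable abstractions converge to the optimal probability, for a fixed finite horizon and kernels with bounded densities. Infinite-horizon properties can be approximated by bounded ones under stability-like conditions on the dynamics [6].

For finite models, $\omega$-regular objectives are studied for robust Markov decision processes in [7] and for their partially observed versions in [8], with uncertainty attached to individual transitions. Uncertainty coupled across states is generally intractable [9]. Under partial observation, even approximating a reachability probability is undecidable [10]. Approximation of long-run values becomes possible under a Doeblin condition on the dynamics [11]. We assume no such condition, although the perturbation's ability to reset the state plays a related role.

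Our horizon is an approximate analogue of a completeness threshold in bounded model checking [12]. The proof uses Lagrange multipliers as in constrained Markov decision processes [13] and the shifting argument of [14]. For noisy observation it also uses non-revealing strategies [15] and Blackwell approachability [16]. These tools are classical. We know of no earlier horizon or computability theorem for the perturbation class considered here.

### B. Contributions

Under Assumption 2.1, and for adapted $\mathcal L^1$-bounded perturbations, we prove the following.

- One finite abstraction approximates the optimal probabilities of all $\omega$-regular specifications uniformly (Theorem 3.2).
- Every such specification can be replaced, up to $\varepsilon$, by a finite-horizon property. The horizon depends on the dynamics only through a bound on their magnitude and the noise dimension (Theorem 4.4).
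- For computable data, the optimal probability and near-optimal finite-memory policies are computable (Corollary 4.5).
- These results hold under output feedback with perturbed measurements (Section V).

Under state feedback, the dependence of the horizon on $\varepsilon$ is sharp up to logarithms (Example 4.6). We also show that computability fails for conditionally bounded and for independent perturbations (Propositions 6.1 and 6.2).

Section II fixes the model, and Section III constructs the abstraction. Section IV reduces the horizon, and Section V supplies the argument for noisy observation. Section VI discusses the smaller perturbation classes, and Section VII concludes.

### C. Conventions for Notation

We write $|\cdot|$ for the infinity norm and the induced matrix norm, and $x^+$ for the componentwise positive part. For an array $\lambda$ of nonnegative numbers, its *weight* $\|\lambda\|$ is the sum of its entries. Step $t$ is the transition from time $t$ to time $t+1$. Boxes may be degenerate, and their faces may be open or closed.

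## II. PRELIMINARIES

### A. The Concrete Controlled System

Let $\mathcal W\subset\mathbb R^n$ and $\mathcal U$ be compact boxes, and let $\Delta=\mathcal W^c$. Starting from $X_0=x_0\in\mathcal W$, consider

$$X_{t+1}=f(X_t,u_t)+b(X_t)w_t+\vartheta\xi_t,\tag{1}$$

$$Y_{t+1}=h(X_{t+1})+\beta_t+\varsigma\zeta_t,\tag{2}$$

with $u_t\in\mathcal U$. The process is stopped when it enters $\Delta$, and measurements from then on are set to zero.

A policy is a sequence of Borel maps that determine $u_t$ from $X_1,\dots,X_t$ (*state feedback*) or from $Y_1,\dots,Y_t$ (*output feedback*). Under state feedback, (2) and everything associated with it are omitted.

**Assumption 2.1.** The maps $f,b,h$ are continuous, and $\vartheta,\varsigma>0$. The noises $v_t=(w_t,\beta_t)$ are independent standard Gaussian vectors in $\mathbb R^k$. The labelling function $L$ is constant on each box of a finite partition of $\mathcal W$. On $\Delta$ it takes a single *exit label*, which is not used in $\mathcal W$.

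Let $\vartheta_*=\vartheta$ under state feedback and $\vartheta_*=\min\{\vartheta,\varsigma\}$ under output feedback. Let $M\ge\max\{1,\vartheta_*\}$ bound $|x|,|f|,|b|,|h|$ on $\mathcal W\times\mathcal U$, and put

$$D=M/\vartheta_* .$$

**Definition 2.2.** A *run* under a policy is a solution of (1)–(2) on a filtered probability space, where $v_t$ is independent of $\mathcal F_t$ and $v_t,\xi_t,\zeta_t$ are $\mathcal F_{t+1}$-measurable. It is *admissible* if $\mathbf E|\xi_t|\le1$ and $\mathbf E|\zeta_t|\le1$ for every $t$. The value of a specification $\Psi$ is

$$V(\Psi)=\sup_{\text{policies}}\ \inf_{\text{admissible runs}}\mathbf P(X\vDash\Psi).$$

### B. Specifications and Progress Edges

Let $\Psi$ be given by a deterministic parity automaton whose alphabet is the set of values of $L$. Write $q_t$ for its state after reading $L(X_0),\dots,L(X_t)$, so that $q_{t+1}=q_t\cdot L(X_{t+1})$. A path is rejecting if the largest priority seen infinitely often is odd.

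We add an accepting and a rejecting sink. From every other state, we redirect the exit label to the sink that gives the verdict for reading this label forever. This does not change the verdict on stopped traces. Let $Q$ be the resulting state set and $N=|Q|\ge2$.

**Definition 2.3.** An edge of the automaton graph is *idle* if it lies on a closed walk whose largest priority is odd. Otherwise it is a *progress edge*. The property $\Psi_T$ requires a progress edge at one of the steps $T,\dots,2T-1$.

The idle edges form disjoint strongly connected graphs, which we call *idle components*. A state of largest priority in such a component is a *top state*. It lies on an odd closed walk within its component, so its priority is odd. We use two consequences.

- **(F1)** A rejecting path eventually uses only idle edges. Indeed, its recurring edges lie on a closed walk through exactly its recurring states.
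- **(F2)** A path that is eventually idle and visits top states infinitely often is rejecting.

Let $P$ be the least common multiple of the periods of the idle components and of the nontrivial strongly connected components of the whole graph. We use the following bound on the powers of a Boolean matrix.

**Theorem 2.4 (Schwarz [17]).** *Consider a directed graph with at most $N$ vertices whose component periods divide $P$. For $r\ge(N-1)^2+1$, there is a walk of length $r$ from $q$ to $q'$ if and only if there is one of length $r+P$.*

It is convenient to work with violation probabilities. For a Borel set $E\subseteq Q^{\mathbb N}$, let

$$A(E)=\inf_{\text{policies}}\ \sup_{\text{admissible runs}}\mathbf P\big((q_t)_t\in E\big).$$

Let $E_\Psi$ be the set of rejecting paths. For fixed $T$, let $I_t$ be the set of paths whose steps $t,\dots,t+T-1$ are idle. Then $V(\Psi)=1-A(E_\Psi)$ and $V(\Psi_T)=1-A(I_T)$.

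## III. FINITE ABSTRACTIONS WITH PRICED TRANSITIONS

Our abstraction allows every transition and records how much perturbation it needs.

**Definition 3.1.** A *priced model* consists of finite sets of labelled states $S$, actions $\mathit{Act}$, observations $O$ and noise values $Z$, together with an initial state $s_0$, a law on $Z$ and a cost

$$c(s,a,z,s',o')\in[0,\rho]^d,\qquad \rho\ge1 .$$

Every letter of the alphabet labels some state. For each $(s,a,z)$, some move $(s',o')$ has zero cost. Under state feedback, $O=S$, $d=1$, and moves must satisfy $o'=s'$. Under output feedback, $d=2$ and all moves are allowed.

A policy $\kappa$ chooses $a_t$ from $o_1,\dots,o_t$. In a *run*, $z_t$ has the given law and is independent of $\mathcal F_t$, and $z_t,s_{t+1},o_{t+1}$ are $\mathcal F_{t+1}$-measurable. The run is *admissible* if its step costs satisfy $\mathbf Ec_t\le1$ componentwise for all $t$. We define $\hat A(E)$ in the same way as $A(E)$.

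A run remains a run for its natural filtration, which we use from now on. For a fixed policy, the laws of the first finitely many steps form a polytope, and admissibility is a linear constraint on it.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\delta\in(0,1/2]$. There is a priced model, with an integer $\rho=O\big(D\sqrt{\log(2kD/\delta)}\big)$ depending only on $D,k,\delta$, such that*

$$|A(E)-\hat A(E)|\le2\delta$$

*for every automaton as in Section II-B and every Borel set $E$. Applying an abstract policy to quantized measurements increases its worst-case probability of $E$ by at most $\delta$.*

*Proof.* Put $\eta=\delta\vartheta_*$. Let $S$ consist of $\Delta$ and the boxes of a partition of $\mathcal W$ that respects the labels and has diameters at most $\eta$. Write $[x]$ for the cell of $x$. Choose representatives $x_s\in s$, with $x_{s_0}=x_0$.

Choose Borel quantizers $u\mapsto[u]\in\mathit{Act}\subset\mathcal U$ and $v\mapsto[v]\in Z$, with $[a]=a$ on $\mathit{Act}$, and points $F(s,a,z)$ and $H(s,z)$ such that

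$$
\begin{aligned}
&\mathbf E\sup_{x\in\mathcal W,\,u\in\mathcal U}\big|f(x,u)+b(x)w-F([x],[u],[v])\big|\le\eta,\\
&\mathbf E\sup_{x\in\mathcal W}\big|h(x)+\beta-H([x],[v])\big|\le\eta .
\end{aligned}\tag{3}
$$

This is possible for fine enough partitions. Replacing $v$ by $0$ when $|v|>r_0:=\sqrt{2\ln(2kD/\delta)}$ costs at most $Mke^{-r_0^2/2}=\eta/2$, and uniform continuity handles the rest. In particular, we may take $|F|,|H|=O(Mr_0)$.

Under output feedback, let $O$ be a grid of spacing at most $\eta$ on the smallest box containing all the points $H(s,z)$. Coordinatewise rounding to $O$ satisfies $|H-[y]|\le|H-y|+\eta$. Define

$$c^1=\frac{\operatorname{dist}(F(s,a,z),s')}{\vartheta},\qquad c^2=\frac{(|H(s',z)-o'|-\eta)^+}{\varsigma}.$$

Both costs are set to zero if $s=\Delta$, and $c^2$ is set to zero if $s'=\Delta$. Zero-cost moves exist, and the bound on $\rho$ follows. The model may leave $\Delta$, but this is harmless because the automaton is then in a sink.

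We use the following *dilution* in both models. Suppose that a run has expected costs, or perturbation norms, at most $1+x$. Toss a coin at time zero and follow this run with probability $1/(1+x)$. Otherwise follow a zero-cost, respectively unperturbed, run. The result is admissible, and the probability of $E$ decreases by at most $x$.

**Step 1: Soundness.** Apply an abstract policy to quantized measurements. Quantizing an admissible concrete run gives an abstract run with the same automaton path. By (3), its expected costs are at most $1+\delta$. Dilution gives the last assertion of the theorem, and hence $A(E)\le\hat A(E)+\delta$.

**Step 2: Completeness.** Given a concrete policy, define $\kappa$ by feeding it the points $x_{s_t}$, respectively $o_t$, and quantizing its output. Simulate an admissible run under $\kappa$, using $z_t=[v_t]$ and independent auxiliary randomness.

Until the first exit, choose the perturbations so that $X_{t+1}=x_{s_{t+1}}$ and $Y_{t+1}=o_{t+1}$. If $s_{t+1}=\Delta$, move instead to a point of $\Delta$ within $\vartheta c^1_t+\eta$ of $F(s_t,a_t,z_t)$. Use no perturbation afterwards. The automaton paths agree, and (3) bounds the perturbation norms by $1+2\delta$. Dilution gives $A(E)\ge\hat A(E)-2\delta$. ∎

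**Remark 3.3.** Dilution also shows that multiplying the intensities by $1+x$ changes every value by at most $x$. For this class, a small gap in intensity is therefore a small gap in probability. Theorem 3.2 does not yet give an algorithm, because $\hat A(E_\Psi)$ involves infinitely many constraints.

## IV. REDUCTION TO A FINITE HORIZON

Fix a priced model and $\delta\in(0,1/2]$. Put

$$R=N^2,\qquad m=\lceil\rho/\delta\rceil,$$

and let $B$ be the least multiple of $P$ with $B\ge mR$.

### A. Blocks and Holding Runs

Let $\mathcal K$ be the set of cyclic classes of the idle components, so that $1\le|\mathcal K|\le N$. Let $\mathcal K(q)$ be the set of classes that can be reached from $q$, in the whole graph, by a walk of length congruent to $R$ modulo $P$.

An *entry pair of class $K$* is a pair $(s,q)$ such that $q\in K$ and $q=q^-\cdot L(s)$ for some idle edge $(q^-,q)$.

**Lemma 4.1.** *Let $(s,q)$ be an entry pair of class $K$.*

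*(a) If $K\in\mathcal K(q')$, some sequence of $R$ states ending in $s$ drives the automaton from $q'$ to $q$.*

*(b) If $q'$ is reached from $K$ by $B-R$ idle steps, the sequence can be chosen so that all its steps are idle and a top state is visited.*

*Proof.* It suffices to reach $q^-$ in $R-1$ steps, since every edge is realized by some state of the model.

For (a), extend a walk witnessing $K\in\mathcal K(q')$ inside the idle component, so that it ends at $q^-$ and has a large length congruent to $R-1$ modulo $P$. Theorem 2.4 shortens it to length $R-1$.

For (b), first walk inside the component to a top state, in $j\le N-1$ steps. Since $P$ divides $B$, the cyclic classes permit long idle walks from there to $q^-$ of length congruent to $R-1-j$. As $R-1-j\ge(N-1)^2+1$, Theorem 2.4 gives one of exactly this length. ∎

A *block* consists of $B-R$ *priced steps* followed by $R$ *free steps*. A *profile* $\mu$ assigns a vector $\mu_i\in\mathbb R_+^d$ to each priced step. The *charge* of a block is $\sum_i\langle\mu_i,c_i\rangle$, which is at most $\rho\|\mu\|$.

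We allow runs to start from an arbitrary, possibly random, pair $(s,q)$. Under state feedback, the policy may use this pair. A *holding run of class $K$* starts from an entry pair of class $K$ and has only idle steps. Since $P$ divides $B$, each of its blocks starts from an entry pair of class $K$.

The next lemma compresses any finite sequence of profiles into $J$ profiles. Under state feedback, $J=N+1$. Under output feedback, $J=J_1J_2$, where

$$J_1=\big\lceil5N(\rho/\delta)^2\ln(7\rho/\delta)\big\rceil,\qquad J_2=\big\lceil4N^3(\rho/\delta)^4\big\rceil .$$

**Lemma 4.2.** *Let $\lambda^0,\lambda^1,\dots$ be profiles, finitely many of them nonzero, with total weight $\Lambda\le1$. There are profiles $\mu^1,\dots,\mu^J$ of total weight $\Lambda$ with the following property. For every policy $\sigma$, there are $\Gamma\in[0,\rho]^{\mathcal K}$ and a policy $\sigma'$ such that, for every $K\in\mathcal K$:*

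*(a) From any $(s,q)$ with $K\in\mathcal K(q)$, there is a run under $\sigma$ consisting of $R$ initial steps followed by infinitely many blocks. Each block is idle and visits a top state. The expected total charge at the profiles $\lambda^i$ is at most $\Gamma_K$.*

*(b) In every holding run of class $K$ under $\sigma'$, the first $J$ blocks have expected total charge at least $\Gamma_K-5\delta$ at the profiles $\mu^j$.*

*Proof for state feedback.* For a profile $\mu$ and $q$ in an idle component, put $\Pi^{B-R}_\mu=0$ and

$$\Pi^i_\mu(s,q)=\max_a\ \mathbf E_z\min_{s'}\Big[\mu_i\,c(s,a,z,s',s')+\Pi^{i+1}_\mu\big(s',q\cdot L(s')\big)\Big].$$

The minimum is over those $s'$ that give an idle step. Let $\Pi_\mu(K)$ be the minimum of $\Pi^0_\mu$ over the entry pairs of class $K$. It lies in $[0,\rho\|\mu\|]$ and is positively homogeneous in $\mu$. Set

$$\Gamma_K=\sum_i\Pi_{\lambda^i}(K).$$

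For (a), use the initial steps and the free steps to reach the cheapest entry pair of class $K$ for the next block, by Lemma 4.1. Choose the minimizing $s'$ in the priced steps. Whatever $\sigma$ does, block $i$ has expected charge at most $\Pi_{\lambda^i}(K)$.

For (b), apply Carathéodory's theorem for cones to the vectors $\big((\Pi_{\lambda^i}(K))_K,\|\lambda^i\|\big)$, which have dimension at most $N+1$. By homogeneity, there are $N+1$ nonnegative multiples $\mu^j$ of the original profiles such that

$$\sum_j\Pi_{\mu^j}(K)=\Gamma_K\ \text{ for all }K,\qquad\sum_j\|\mu^j\|=\Lambda .$$

Let $\sigma'$ use the maximizing actions for $\mu^j$ in block $j$. In a holding run of class $K$, that block has expected charge at least $\Pi_{\mu^j}(K)$. ∎

The proof for output feedback is given in Section V. The rest of this section applies to both cases.

### B. From a Finite-Horizon Policy to an Infinite-Horizon Policy

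Put $r=\lceil\rho\ln(1/\delta)\rceil$, and fix

$$T\ge T_0:=(r+1)JB.\tag{4}$$

For $T'\ge2T$, let $E_{T'}$ be the event that the steps $T,\dots,T'-1$ are idle and that every $2B$ consecutive terms of $q_T,\dots,q_{T'}$ include a top state. These events decrease with $T'$. By their definition and (F2),

$$E_{T'}\subseteq I_T,\qquad\bigcap_{T'}E_{T'}\subseteq E_\Psi.\tag{5}$$

**Proposition 4.3.** *For every $T'\ge2T$, there is a finite-memory policy $\kappa^*$ under which every admissible run satisfies*

$$\mathbf P(I_t)\le\hat A(E_{T'})+7\delta\qquad\text{for all }t\ge T.$$

*The same bound holds for $\mathbf P(E_\Psi)$.*

*Proof.* **Step 1: Multipliers.** There are finitely many policies for the first $T'$ steps. Let $\kappa$ attain $\hat A(E_{T'})$. Linear programming duality gives $\lambda_t\in\mathbb R^d_+$, with $\lambda_t=0$ for $t\ge T'$, such that every run under $\kappa$, admissible or not, satisfies

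$$\mathbf P(E_{T'})-\sum_t\langle\lambda_t,\mathbf Ec_t\rangle\le\hat A(E_{T'})-\|\lambda\|.\tag{6}$$

A zero-cost run shows that $\|\lambda\|\le1$.

For $t_0\in\{0,R,\dots,(m-1)R\}$, the sets of steps

$$\bigcup_{i\ge0}[\,t_0+iB,\ t_0+iB+R\,)$$

are disjoint. Choose $t_0$ so that its set carries weight at most $1/m$. In any run, these steps contribute at most $\rho/m\le\delta$ to $\sum_t\langle\lambda_t,c_t\rangle$.

Divide the steps from $t_1=t_0+R\le T$ onwards into blocks. The chosen set then consists of the $R$ steps before $t_1$ and all the free steps. Let $\lambda^0,\lambda^1,\dots$ be the profiles that $\lambda$ induces on the blocks, and let $\Lambda$ be their total weight.

**Step 2: The policy.** Take $\mu^1,\dots,\mu^J$ from Lemma 4.2. For each observation history $\omega=(o_1,\dots,o_{t_0})$, apply the lemma to the continuation of $\kappa$ after $\omega$. This gives $\Gamma^\omega$ and $\sigma'_\omega$. The profiles $\mu^j$ do not depend on $\omega$.

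The policy $\kappa^*$ follows $\kappa$ for $t_0$ steps and uses a fixed action until time $t_1$. It then restarts $\sigma'_\omega$ in each consecutive *round* of $J$ blocks. It stores only $\omega$, an eventually periodic clock, the observations of the current round and, under state feedback, the pair at the start of the round. Its memory is therefore finite.

Fix an admissible run under $\kappa^*$, and define the random variable

$$g=\max\Big(\{0\}\cup\{1-\Gamma^\omega_K:K\in\mathcal K(q_{t_0})\}\Big).$$

The first $t_0$ steps also form a run under $\kappa$. Continue them under $\kappa$ as follows. If $g=0$, use zero-cost moves. Otherwise use the run of Lemma 4.2(a) for a maximizing class, in which case $E_{T'}$ occurs.

For this continued run, the left side of (6) is at least $\mathbf Eg-\sum_{t<t_0}\|\lambda_t\|-\delta$. Since $\Lambda+\sum_{t<t_0}\|\lambda_t\|\le\|\lambda\|$, we obtain

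$$\mathbf Eg+\Lambda\le\hat A(E_{T'})+\delta.\tag{7}$$

**Step 3: Decay over rounds.** Return to the admissible run under $\kappa^*$, and fix $t\ge T$. Let $\tau_0<\tau_1<\cdots$ be the starting times of rounds strictly after $t$. Let $C_j$ be the event that the steps $t,\dots,\tau_j-1$ are idle, and put $\alpha_j=\mathbf P(C_j)$.

On $C_j$, the pair at time $\tau_j$ is an entry pair of some class $K$. As $\tau_j-t_0\equiv R\pmod P$, we have $K\in\mathcal K(q_{t_0})$. Hence

$$1\le g+\Gamma^\omega_K\qquad\text{on }C_j.\tag{8}$$

On $C_j$, modify the round starting at $\tau_j$ by replacing its first non-idle move, and all later moves, with idle ones. Keep the same noise, and let $\sigma'_\omega$ respond to the modified observations. Conditionally on $\mathcal F_{\tau_j}$, this is a holding run of class $K$. By Lemma 4.2(b), its conditional expected charge at the profiles $\mu^1,\dots,\mu^J$ is at least $\Gamma^\omega_K-5\delta$.

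The modified charge equals the actual charge on $C_{j+1}$, and it is always at most $\rho$. The actual charge has expectation at most $\Lambda$, because the run is admissible and the profiles are deterministic. Therefore

$$\mathbf E\big[\Gamma^\omega_K\mathbf 1_{C_j}\big]\le5\delta+\Lambda+\rho(\alpha_j-\alpha_{j+1}).$$

Put $\bar\alpha=\hat A(E_{T'})+6\delta$. Combining the last inequality with (7) and (8) gives $\alpha_j\le\bar\alpha+\rho(\alpha_j-\alpha_{j+1})$, that is,

$$\alpha_{j+1}-\bar\alpha\le(1-1/\rho)(\alpha_j-\bar\alpha).$$

Thus $\alpha_r\le\bar\alpha+e^{-r/\rho}\le\bar\alpha+\delta$. Since $\tau_r\le t+(r+1)JB\le t+T$, we have $I_t\subseteq C_r$, which proves the first claim.

By (F1), $E_\Psi\subseteq\liminf_tI_t$. Fatou's lemma gives the second claim. ∎

### C. The Horizon Theorem

**Theorem 4.4.** *Let Assumption 2.1 hold, under either state or output feedback, and let $\varepsilon\in(0,1/2]$. There is a number $T_0$ that depends only on $N,P,D,k,\varepsilon$ and is polynomially bounded in $N,P,D,\log k,1/\varepsilon$, such that the following hold for every $T\ge T_0$.*

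*(i) $|V(\Psi)-V(\Psi_T)|\le\varepsilon$.*

*(ii) There is a finite-memory policy, using quantized measurements, under which every admissible run satisfies $\Psi$ with probability at least $V(\Psi)-\varepsilon$. For each $t\ge T$, such a run also takes a progress edge during the steps $t,\dots,t+T-1$ with at least this probability.*

*Under state feedback, up to powers of $\log(2kD/\varepsilon)$,*

$$T_0=O\!\left(ND\Big(\frac{N^2D}{\varepsilon}+P\Big)\right).$$

*Proof.* Take $\delta=\varepsilon/17$, the model of Theorem 3.2, and $T_0$ from (4). The size bounds follow from $B\le N^2\lceil\rho/\delta\rceil+P$.

Put $A_*=\inf_{T'}\hat A(E_{T'})$. By (5), $A_*\le\hat A(I_T)$. We claim that also $A_*\le\hat A(E_\Psi)$.

Fix a policy. For each $T'$, some admissible run has $\mathbf P(E_{T'})\ge A_*$. The laws of these runs are measures on a countable product of finite sets, so a subsequence converges weakly. Being an admissible run is a closed condition on finite-dimensional distributions. Each $E_{T'}$ depends on finitely many coordinates, and these events decrease. The limit is therefore an admissible run with $\mathbf P(\bigcap_{T'}E_{T'})\ge A_*$. The claim follows from (5).

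Proposition 4.3 now places both $\hat A(I_T)$ and $\hat A(E_\Psi)$ in the interval $[A_*,A_*+7\delta]$. Theorem 3.2 gives (i), with error at most $11\delta$.

For (ii), use $\kappa^*$ with $T'=2T$. We have

$$\hat A(E_{2T})+7\delta\le\hat A(I_T)+7\delta\le\hat A(E_\Psi)+14\delta\le A(E_\Psi)+16\delta.$$

Implementing $\kappa^*$ on the concrete system loses at most another $\delta$. ∎

**Corollary 4.5.** *Suppose in addition that $f,b,h$ are computable functions and that the boxes, $x_0$ and the intensities are rational. Given these data, the automaton and a rational $\varepsilon>0$, an algorithm computes $V(\Psi)$ to within $\varepsilon$, together with a policy as in Theorem 4.4(ii).*

*Proof.* Computable functions have computable bounds and moduli of continuity on compact boxes. Hence (3) can be achieved effectively with rational $F$ and $H$. Quantizing the noise at Gaussian quantiles of rational levels makes the law on $Z$ rational.

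Then $\hat A(I_T)$ is the minimum of finitely many rational linear programs, and it is within $9\delta$ of $1-V(\Psi)$. The construction of $\kappa^*$, including Section V, uses only finite searches and rational linear programs. ∎

**Example 4.6 (Sharpness).** Let $X_{t+1}=\xi_t$ and $\mathcal W=[-1,3]$.

*Dependence on $\varepsilon$.* Let $x_0=1$, and label $[1,2)$ by $\mathsf a$ and $[2,3]$ by $\mathsf b$. Let the violating traces be $\mathsf a^*\mathsf b\,\mathsf a^\omega$, recognized with two states besides the sinks.

With probability $j/(j+1)$, keep the state at $1$, except for one visit to $2$ at a uniformly random time in $\{1,\dots,j\}$. Otherwise use no perturbation. This run is admissible for every $j$, so $V(\Psi)=0$.

However, $I_T$ forces $\sum_{t<T}|\xi_t|\ge T+1$. Thus $V(\Psi_T)\ge1/(T+1)$, and a horizon of order $1/\varepsilon$ is needed.

*Dependence on the period.* Let $x_0=0$, and split $[0,1]$ into $2j$ labelled intervals. A trace is violating if it never exits, $X_1$ lies in the $i$-th interval for some $i$, and $X_{1+t}\in[2,3]$ whenever $t>0$ is a multiple of the $i$-th prime. One cycle for each prime gives $N=O(j^2\log j)$.

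At the product $t$ of all $2j$ primes, every violation needs $|\xi_t|\ge2$. Hence $V(\Psi)\ge1/2$.

If $2T\le j!$, each positive $t<2T$ is divisible by at most $j$ of these primes. Choose $i$ uniformly, and jump to $2$ only when required before time $2T+1$. This is admissible and gives $V(\Psi_T)=0$. The horizon may therefore have to be $e^{\Omega(\sqrt{N\log N})}$, so $P$ cannot be omitted from the polynomial bound.

## V. CONTROL SYSTEMS WITH NOISY OBSERVATION

It remains to prove Lemma 4.2 under output feedback. The controller no longer knows the class $K$, and it might learn about $K$ over arbitrarily many blocks. We compare it with runs whose observations reveal nothing about $K$.

A *block policy* $\pi$ chooses the actions of the priced steps from the earlier observations in the same block. Let $\mathbf o\in O^{B-R}$ be the word observed during the priced steps.

Consider the holding runs of class $K$ under $\pi$. Their pairs $(e,\nu)$, where $e$ is the expected charge at profile $\mu$ and $\nu$ is the law of $\mathbf o$, form a polytope $\mathcal R(\mu,\pi,K)$. Every point mass occurs as $\nu$, because all observations are allowed. For a probability vector $p$ on $\mathcal K$, define

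$$\Phi_\mu(p)=\max_\pi\ \min\Big\{\sum_Kp_Ke_K:\ (e_K,\nu)\in\mathcal R(\mu,\pi,K)\text{ for all }K\Big\}.\tag{9}$$

The minimum is over the numbers $e_K$ and one common law $\nu$. The function $\Phi_\mu$ is positively homogeneous in $\mu$ and takes values in $[0,\rho\|\mu\|]$. It is $\rho\|\mu\|$-Lipschitz in $p$ for the $\ell^1$ norm.

*Proof of Lemma 4.2 for output feedback.* If $\Lambda=0$, take zero profiles and $\Gamma=0$, and apply Lemma 4.1. Assume from now on that $\Lambda>0$.

**Step 1: The vector $\Gamma$.** Fix $o^*\in O$, and let $\sigma^*$ be the continuation of $\sigma$ after $R$ observations $o^*$. Let $\Gamma_K$ be the least expected total charge, at the profiles $\lambda^i$, of a holding run of class $K$ under $\sigma^*$ that visits a top state in every block.

Only finitely many blocks are charged, and Lemma 4.1(b) continues any such finite run. So $\Gamma_K$ is the value of a finite linear program. Assertion (a) follows by drawing the starting pair of an optimal run and steering to it by Lemma 4.1(a), while reporting $o^*$.

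We claim that, for every $p$,

$$\langle p,\Gamma\rangle\le\sum_i\Phi_{\lambda^i}(p).\tag{10}$$

Construct one run for each $K$, all reporting $o^*$ in the free steps. Given the observations before block $i$, the policy $\sigma^*$ acts in that block as some block policy $\pi$. Take a minimizer in (9) for $\lambda^i$ and this $\pi$, and let the run of class $K$ realize $(e_K,\nu)$.

The required starting pair can be drawn at the beginning of the preceding free steps, since their observations are known. It is then reached by Lemma 4.1(b). As $\nu$ does not depend on $K$, the observation process has the same law in all these runs. Averaging their charges with the weights $p_K$ proves (10).

**Step 2: Sampling the profiles.** Draw $J_1$ indices independently, choosing $i$ with probability $\|\lambda^i\|/\Lambda$. Rescale each chosen profile to weight $\Lambda/J_1$, obtaining $\bar\mu^1,\dots,\bar\mu^{J_1}$.

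For fixed $p$, the sum $\sum_j\Phi_{\bar\mu^j}(p)$ has mean $\sum_i\Phi_{\lambda^i}(p)$, and its terms lie in $[0,\rho/J_1]$. By Hoeffding's inequality, it falls more than $\delta/3$ below its mean with probability at most $\exp(-2J_1\delta^2/(9\rho^2))$.

The simplex has a $\delta/(3\rho)$-net with at most $(7\rho/\delta)^N$ points, and both sums are $\rho$-Lipschitz. By the choice of $J_1$ and a union bound, some sample satisfies

$$\sum_j\Phi_{\bar\mu^j}(p)\ge\sum_i\Phi_{\lambda^i}(p)-\delta\qquad\text{for all }p.\tag{11}$$

Call these $J_1$ blocks a *cycle*. The sequence $\mu^1,\dots,\mu^J$ consists of $J_2$ copies of the cycle, with each profile divided by $J_2$. It has total weight $\Lambda$ and does not depend on $\sigma$.

**Step 3: Observable scores.** Fix a profile $\mu$, a strictly positive $p$, and a maximizing $\pi$ in (9). Write the minimization with separate laws $\nu_K$ and constraints $\nu_K=\nu$. Dualizing these constraints with multipliers $p_K\theta_K$ gives functions $\theta_K$ of $\mathbf o$ such that

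$$\Phi_\mu(p)=\sum_Kp_K\min_{(e,\nu)\in\mathcal R(\mu,\pi,K)}\big(e-\mathbf E_\nu\theta_K\big)+\min_{\mathbf o}\sum_Kp_K\theta_K(\mathbf o).$$

Add a constant to each $\theta_K$ so that the minima in the first sum vanish. Then

$$\mathbf E_\nu\theta_K\le e\ \text{ on }\mathcal R(\mu,\pi,K),\qquad\sum_Kp_K\theta_K(\mathbf o)\ge\Phi_\mu(p)\ \text{ for all }\mathbf o.\tag{12}$$

Taking $\nu$ to be a point mass also gives $\theta_K\le\rho\|\mu\|$.

**Step 4: The policy $\sigma'$.** The policy keeps a vector $\Sigma\in\mathbb R^{\mathcal K}$, initially zero. At the start of a cycle, let $\bar p$ be the probability vector proportional to $\Sigma^+$, chosen arbitrarily if $\Sigma^+=0$. Put

$$p=(1-\delta/\rho)\,\bar p+(\delta/\rho)\,p_{\rm unif},$$

where $p_{\rm unif}$ is uniform on $\mathcal K$. In block $j$ of the cycle, use the block policy and the scores of Step 3 for $(\bar\mu^j,p)$. Let $\Theta_K$ be the sum of the observed scores $\theta_K$ over the cycle. At the end of the cycle, add

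$$y=\Gamma-\Theta-4\delta\mathbf 1$$

to $\Sigma$.

By (10)–(12), for all observations,

$$\Theta_K\le\rho,\qquad\langle p,\Theta\rangle\ge\max\{0,\langle p,\Gamma\rangle-\delta\}.$$

Since $p_K\ge\delta/(\rho N)$, it follows that $\Theta_K\ge-N\rho^2/\delta$. Hence $|y|\le2N\rho^2/\delta$.

Moreover, $\Gamma_K-\Theta_K\ge-\rho$ for all $K$, so $(1-\delta/\rho)\langle\bar p,\Gamma-\Theta\rangle\le2\delta$. As $\delta/\rho\le1/2$, this gives $\langle\Sigma^+,y\rangle\le0$. Consequently,

$$\|(\Sigma+y)^+\|_2^2\le\|\Sigma^++y\|_2^2\le\|\Sigma^+\|_2^2+4N^3\rho^4/\delta^2 .$$

After $J_2$ cycles, every coordinate of $\Sigma$ is at most $\delta J_2$. The average of $\Theta_K$ over the cycles is therefore at least $\Gamma_K-5\delta$, for every $K$ and every observation sequence.

In a holding run of class $K$, apply the first inequality of (12) conditionally at the start of each block. It shows that the expected total charge at the profiles $\mu^j$ is at least the expectation of this average. This proves (b). ∎

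## VI. A DISCUSSION ON SMALLER PERTURBATION CLASSES

A guarantee from Theorem 4.4(ii) remains valid against any subclass of the admissible perturbations. The optimal probability against a subclass can be larger, however, and it need not be computable. The systems in this section have no control input.

### A. Conditionally Bounded Perturbations

**Proposition 6.1.** *If admissibility is replaced by $\mathbf E\big[|\xi_t|\,\big|\,\mathcal F_t\big]\le1$, then Theorem 4.4(i) and Corollary 4.5 both fail, already for constant scalar dynamics.*

*Proof.* Let $X_{t+1}=a+\xi_t$ with $a\in[1,2]$, $x_0=0$ and $\mathcal W=[-3,3]$. Let $\Psi$ require that the state eventually leaves $[-3,0]$.

The largest conditional probability of remaining in $[-3,0]$ for one more step is $1/a$. Hence the value of $\Psi$ is $0$ for $a=1$ and $1$ for $a>1$. The value of $\Psi_T$ is $1-a^{-2T}$, which tends to $0$ as $a\downarrow1$. No horizon works uniformly in $a$.

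Given a Turing machine, let $a=1+2^{-j}$ if it halts at step $j$, and let $a=1$ if it never halts. This real number is computable uniformly from the machine. Approximating the value to within $1/3$ would decide halting. ∎

Against all admissible perturbations, the same system has value $1-1/a$, which is continuous in $a$.

### B. Independent Perturbations

Call a perturbation *independent* if the $\xi_t$ are independent of each other and of the noise. We use the theorem of Condon and Lipton [18] in the form of [19, Theorems 1 and 7]. It concerns probabilistic finite automata with two letters, a deterministic initial state and transition probabilities in $\{0,1/2,1\}$. It is undecidable whether such an automaton accepts some word with probability above $0.99$, or accepts every word with probability at most $0.01$, even if one of these is promised.

**Proposition 6.2.** *There is a fixed planar system, with rational piecewise affine $f$ and $b$ and rectangular labels, for which no algorithm distinguishes the following cases for an $\omega$-regular specification $\Psi$.*

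*(a) For every $\vartheta\in(0,1]$, some deterministic perturbation with $|\xi_t|\le1$ gives $\mathbf P(X\vDash\Psi)<0.02$.*

*(b) For every $\vartheta>0$, every independent perturbation gives $\mathbf P(X\vDash\Psi)>0.98$.*

*Proof.* Let $\mathcal W=[-5,5]^2$, $x_0=(0,2)$ and $\varphi(y)=4\operatorname{dist}(y,\tfrac12\mathbb Z)$. Consider

$$X^1_{t+1}=\varphi(X^1_t)+(X^2_t-1)^+w_t+\vartheta\xi^1_t,\qquad X^2_{t+1}=\vartheta\xi^2_t .$$

The label records a *coin* $\lfloor2X^1_t\rfloor\bmod2$ and a *bit* $\mathbf 1\{X^2_t>0\}$.

Given a probabilistic automaton, a finite monitor reads the labels from time $1$ in pairs. If the first bit of a pair is $1$, the second bit selects a letter, and one coin resolves the random transition. If the first bit is $0$, the monitor stops. The specification $\Psi$ is violated exactly when the monitor stops in an accepting state before the process exits.

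Consider the unstopped process under an independent perturbation, and condition on $\xi$ and $(w_t)_{t\ge1}$. All bits are then fixed. Also, $X^1_{t+1}=\varphi(X^1_t)+d_t$ for $t\ge1$, with fixed numbers $d_t$.

If $y$ is uniform modulo $1$, its coin is fair and independent of $\varphi(y)$, and $\varphi(y)+d_t$ is again uniform modulo $1$. Modulo $1$, the variable $X^1_1=w_0+\vartheta\xi_0^1$ has density within $2\sum_{j\ge1}e^{-2\pi^2j^2}<10^{-8}$ of $1$. The entire coin sequence is therefore within $10^{-8}$, in total variation, of independent fair coins. If every word has acceptance probability at most $0.01$, we obtain (b).

If some word has acceptance probability above $0.99$, encode it by $\xi^2_t=\pm1$ and put $\xi^1_t=0$. For $\vartheta\le1$, the process exits only if $|w_0|>5$, which has probability below $10^{-6}$. This gives (a). ∎

Thus, if the independence assumption in [1] is imposed literally, no gap $0<\vartheta_1<\vartheta_2\le1$ makes robust realizability decidable. The state dependence permitted by the abstraction relation of [1] is a substantive part of the problem.

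## VII. CONCLUSION

We studied stopped stochastic systems against all adapted perturbations with a given positive $\mathcal L^1$ bound at each step. In this setting, $\omega$-regular synthesis is, up to any tolerance, a finite-horizon problem. For computable data this determines the optimal probability of the given system, with no comparison to a second intensity, under state feedback and under perturbed noisy observation. For the conditionally bounded and the independent subclasses, no such algorithm exists.

The algorithm enumerates finite-horizon policies and is not claimed to be efficient. It decides whether $V(\Psi)\ge p$ whenever $p\ne V(\Psi)$, and we leave the case of equality open. The computational complexity of the approximation, and the best dependence of the horizon on $\varepsilon$ under output feedback, also remain open.
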